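# A short proof of the estimation rates for the stability region of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich, Bonnerjee, Lei, Li and Wu estimate the step size at which stochastic gradient descent (SGD) stops contracting by finding where an empirical expansion curve first reaches one. They state that both the curve and the crossing point are recovered with error $\log n/\sqrt n$. We give a short, self-contained proof with the smaller error $\sqrt{\log n/n}$. The uniform bound on the curve comes from the inequality $e^{-x}\le 1-x+x^2/2$, applied to a nonnegative function and to the gap below its maximum. At lag one, convexity transfers this bound to the crossing point without further assumptions. At higher lags the transfer needs a nonzero slope at the crossing, which the original proof uses without stating it. We prove the rate under that condition, and show by example that without it the estimator can be inconsistent.

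## 1 Introduction

On a strongly convex problem, two SGD trajectories driven by the same data approach each other when the step size is small and separate when it is large. Goldreich et al. [8] measure this effect by the *maximal expansion parameter* $L(\gamma)$, the worst-case growth of the $p$-th moment of their distance over $\ell$ steps of size $\gamma$. The *edge of stability* $\gamma_\ell$ is the first positive step size at which $L$ reaches one. Their main results, Theorems 3.5, 3.6 and 4.4 of [8], bound the errors of the plug-in estimators $\widehat L_n$ and $\widehat\gamma_{\ell,n}$.

The argument in [8] is written out for $\ell=1$. It rewrites $L$ in terms of Jacobians, discretizes, and quotes a high-dimensional maximal inequality from [4]. It then quotes a contraction theorem from [10] and inverts a Taylor expansion of $L$. Of these steps, only the discretization is needed at lag one. The proofs of our theorems quote no concentration inequality and no result of [8], and they treat all lags together.

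### 1.1 Main Contributions

**A uniform bound from lower tails alone.** A sum of independent nonnegative variables with finite variance has a sub-Gaussian lower tail, by a one-line computation. The upper tail is what usually calls for truncation or symmetrization. But if $W=\sup_t f(t)$, then
$$f(t)=W-\big(W-f(t)\big).$$
The first term does not depend on $t$, and the bracket is nonnegative. Up to the fluctuation of a single sample mean, every upper deviation is therefore a lower deviation of nonnegative variables. This gives Theorems 3.5 and 3.6 of [8] with a better rate.

**Theorem 1.1** (Theorem 3.4, informal)**.** *At every lag, $\mathbb E\sup_{\gamma\in\Gamma}|\widehat L_n(\gamma)-L(\gamma)|=O(\sqrt{\log n/n})$.*

**The crossing point by convexity.** At lag one, $L$ is a supremum of convex functions of $\gamma$. A single chord then bounds its slope from below, so differentiability is not needed.

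**Theorem 1.2** (Theorem 4.3, informal)**.** *If $\ell=1$, or if $L$ crosses one with nonzero slope, then $|\widehat\gamma_{\ell,n}-\gamma_\ell|=O_{\mathbb P}(\sqrt{\log n/n})$.*

**A necessary correction at higher lags.** Theorem 4.4 of [8] is stated for every lag with no slope condition, although its proof divides by the slope in equation (30). In that generality the statement is false: Example 5.1 satisfies all the assumptions of [8] with $\ell=2$, and its estimator is inconsistent.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\operatorname{Lip}$ for the Lipschitz constant. Constants hidden in $\lesssim$ do not depend on $n$. A random variable $R\ge0$ is *moderate* if $\mathbb ER^s<\infty$ for some $s>0$. Positive powers and finite maxima of moderate variables are moderate. So are sums and products, whatever their dependence, since $R+R'$ and $RR'$ are at most $(2+\max\{R,R'\})^2$.

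## 2 Edge of stability: preliminaries

Let $\xi_1,\xi_2,\dots$ be i.i.d. Let $g$ be measurable, with $g(\cdot,\xi)\in\mathcal C^2(\mathbb R^d)$ and with $\nabla g(\theta,\xi_1)$ integrable for each $\theta$. Put
$$F_i^\gamma(\theta)=\theta-\gamma\nabla g(\theta,\xi_i),\qquad H_i(\theta)=\nabla^2g(\theta,\xi_i),\qquad m(\theta)=\mathbb E\nabla g(\theta,\xi_1).$$
Fix $p\ge1$, a lag $\ell\ge1$, a compact convex set $\mathcal D\subset\mathbb R^d$ with more than one point, and an interval $\Gamma=[a,b]$ with $0<a<b$.

**Assumption 2.1** (Strong convexity)**.** For some $\mu>0$ and all $x,y\in\mathbb R^d$, $\langle m(x)-m(y),x-y\rangle\ge\mu|x-y|^2$.

We use this assumption only to show that the edge exists.

### 2.1 Maximal expansion parameter

**Definition 2.2** ([8])**.** For $x\ne y$, let
$$Q_i(\gamma,x,y)=\frac{|F^\gamma_{i+\ell-1}\circ\dots\circ F^\gamma_i(x)-F^\gamma_{i+\ell-1}\circ\dots\circ F^\gamma_i(y)|^p}{|x-y|^p}.$$
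The maximal expansion parameter and its estimator are
$$L(\gamma)=\sup_{x\ne y\in\mathcal D}\mathbb EQ_1(\gamma,x,y),\qquad \widehat L_n(\gamma)=\sup_{x\ne y\in\mathcal D}\frac1n\sum_{i=1}^nQ_i(\gamma,x,y).$$

These are the functions denoted $L_p^\ell$ and $\widehat L_p^{\ell,n}$ in [8].

## 3 Theoretical results on maximal expansion parameters

We need regularity of the Hessian on a region from which all $\ell$ steps start.

**Assumption 3.1** (Region)**.** There is a convex set $U\supset\mathcal D$ that almost surely contains $F_k^\gamma\circ\dots\circ F_1^\gamma(\mathcal D)$ for all $1\le k<\ell$ and $0\le\gamma\le b$.

**Assumption 3.2** (Hessian)**.** There are $\alpha\in(0,1]$, $M_i=M(\xi_i)$ and $K_i=K(\xi_i)$, with $\mathbb EM_1^{2p}<\infty$ and $K_1$ moderate, such that
$$|H_i(x)|\le M_i,\qquad |H_i(x)-H_i(y)|\le K_i|x-y|^\alpha\qquad(x,y\in U).$$

The hypotheses of [8], which confine the parameter to $\mathcal D$, imply both assumptions with $U=\mathcal D$; see §B. At lag one, Assumption 3.1 imposes nothing. The choice $U=\mathbb R^d$ also covers Gaussian linear regression, whose iterates are not confined.

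### 3.1 Asymptotics of the estimator

**Theorem 3.3.** *Let $T\subset\mathbb R^q$ be compact, and let $f_1,f_2,\dots:T\to[0,\infty)$ be i.i.d. random functions with $\mathbb E\sup_Tf_1^2<\infty$. Suppose that $|f_1(t)-f_1(t')|\le R|t-t'|^\alpha$ on $T$, with $\alpha>0$ and $R$ moderate. Then, for all $n\ge1$,*
$$\mathbb E\sup_{t\in T}\Big|\sum_{i=1}^n\big(f_i(t)-\mathbb Ef_i(t)\big)\Big|\lesssim\sqrt{n\log(2n)}.$$

Theorem 3.5 of [8] asserts the bound $O(\sqrt n\log n)$ for $f_i=|X_i|^p$, where the vector-valued functions $X_i$ satisfy $\mathbb E\sup|X_1|^{2p}<\infty$ and $\mathbb E\operatorname{Lip}(X_1)^p<\infty$. It follows on taking $\alpha=1$ and $R=p\sup|X_1|^{p-1}\operatorname{Lip}(X_1)$.

**Theorem 3.4.** *Under Assumptions 3.1–3.2, the functions $L$ and $\widehat L_n$ are continuous on $[0,b]$, and*
$$\Delta_n:=\sup_{0\le\gamma\le b}|\widehat L_n(\gamma)-L(\gamma)|\qquad\text{satisfies}\qquad\mathbb E\Delta_n\lesssim\sqrt{\frac{\log(2n)}n}.$$

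This contains Theorem 3.6 of [8]. Both results are proved in §C.

## 4 Edge of stability: definition and estimation

**Definition 4.1** ([8])**.** The edge of stability and its estimator are
$$\gamma_\ell=\inf\{\gamma>0:L(\gamma)\ge1\},\qquad\widehat\gamma_{\ell,n}=\min\{\gamma\in\Gamma:\widehat L_n(\gamma)\ge1\},$$
with $\widehat\gamma_{\ell,n}=0$ if the last set is empty.

**Proposition 4.2.** *Under Assumptions 2.1 and 3.1–3.2, $L(\gamma)<1$ for all small $\gamma>0$, and $L(\gamma)\ge(\mu\gamma-1)^{p\ell}$ for $\gamma\ge1/\mu$. In particular, $0<\gamma_\ell\le2/\mu$.*

In [8], the interval $\Gamma$ starts below $\gamma_\ell$ and ends at $\gamma^\dagger=\inf\{\gamma>0:L(\gamma)>2\}$, where $L$ equals $2$. Any right endpoint with $L(b)>1$ will do.

**Theorem 4.3.** *Let Assumptions 3.1–3.2 hold, with $a<\gamma_\ell$ and $L(b)>1$. Then $\mathbb P(\widehat\gamma_{\ell,n}\in\operatorname{int}\Gamma)\to1$. If either $\ell=1$ or*
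$$\liminf_{\gamma\to\gamma_\ell}\frac{L(\gamma)-1}{\gamma-\gamma_\ell}>0,\tag{1}$$
*then also*
$$|\widehat\gamma_{\ell,n}-\gamma_\ell|=O_{\mathbb P}\Big(\sqrt{\frac{\log n}n}\Big).$$

Since $L<1$ on $(0,\gamma_\ell)$, condition (1) holds whenever $L'(\gamma_\ell)$ exists and is nonzero. It thus covers every case in which the Taylor argument of [8] applies, and it also allows a corner at $\gamma_\ell$. The proofs are in §D.

## 5 Examples

Two examples show that, at higher lags, neither (1) nor Assumption 3.1 can be omitted. Both have $d=p=1$, $\ell=2$, $\mathcal D=[-1,1]$ and $g(0,\xi)=\nabla g(0,\xi)=0$, so the Hessian determines $g$. Write $\bar\xi=n^{-1}\sum_{i=1}^n\xi_{i+1}$. The examples are not used in the proofs.

**Example 5.1** (An inconsistent estimator)**.** Let $\xi_i$ be uniform on $[3/4,5/4]$, let $\kappa=3+2\sqrt2$, and set
$$H_i(\theta)=\xi_i+(\kappa-\xi_i)\psi(\theta),\qquad\psi(\theta)=\min\{1,(20\theta-19)_+\}.$$
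The Hessian lies in $[3/4,\kappa]$ and is uniformly Lipschitz on $\mathbb R$, so the convexity, Lipschitz and moment assumptions of [8] hold. Since $\kappa<6$, each step is a uniform strict contraction when $0<\gamma\le1/3$, and $L(\gamma)<1$ there.

Now let $1/3\le\gamma\le4/3$. Then $|1-\gamma\xi_i|\le3/4$. Since $\int_0^1\psi=1/40$, for $\theta\in\mathcal D$ we have
$$F_i^\gamma(\theta)=(1-\gamma\xi_i)\theta-\gamma(\kappa-\xi_i)\int_0^\theta\psi\ \in\ [-19/20,\,3/4].$$
Thus the updates preserve $\mathcal D$, and by convexity they do so for smaller $\gamma$ too. Moreover, the second step acts where $\psi=0$, so it multiplies distances by $|1-\gamma\xi_{i+1}|$. The absolute slope of the first step is largest at $\theta=1$, where it equals $\kappa\gamma-1>3/4$ for every value of $\xi_i$. Hence
$$L(\gamma)=(\kappa\gamma-1)\,\mathbb E|1-\gamma\xi_1|,\qquad\widehat L_n(\gamma)=(\kappa\gamma-1)\,\frac1n\sum_{i=1}^n|1-\gamma\xi_{i+1}|.$$
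On $[1/3,4/5]$ this gives
$$L(\gamma)=(\kappa\gamma-1)(1-\gamma)=1-\kappa\big(\gamma-(2-\sqrt2)\big)^2,$$
so $\gamma_2=2-\sqrt2<3/5$. Also $L(4/3)\ge(4\kappa/3-1)/3>2$, so $4/5<\gamma^\dagger<4/3$. Take $\Gamma=[1/2,\gamma^\dagger]$. Because $\xi_1$ has a density, $L$ is continuously differentiable on $\Gamma$, so even the differentiability condition in Assumption 3.4 of [8] holds.

On the event $\bar\xi>1$, however,
$$\widehat L_n(\gamma)=(\kappa\gamma-1)(1-\gamma\bar\xi)<L(\gamma)\le1\qquad\text{for all }\gamma\in[1/2,4/5].$$
This event has probability $1/2$ by symmetry. Therefore
$$\mathbb P\big(|\widehat\gamma_{2,n}-\gamma_2|>1/5\big)\ge1/2\qquad\text{for every }n.$$

**Example 5.2** (Leaving the region of regularity)**.** Let $\mathbb P(\xi_i>x)=x^{-3/2}$ for $x\ge1$, and set
$$H_i(\theta)=1+\xi_i\chi(\theta),\qquad\chi(\theta)=\min\{1,(|\theta|-1)_+\}.$$
Then $1\le H_i\le1+\xi_i$ everywhere and $H_i=1$ on $\mathcal D$. The convexity, Lipschitz and moment assumptions of [8] again hold, but the iterates can leave $\mathcal D$. At $\gamma=3$ the two-step derivative on $\mathcal D$ is $4+6\xi_{i+1}\chi(2\theta)$, which is largest at $\theta=\pm1$. Hence
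$$\widehat L_n(3)-L(3)=6(\bar\xi-\mathbb E\xi_1).$$
After multiplication by $n^{1/3}$, this converges in law to a nondegenerate $3/2$-stable variable [7, §XVII.5]. The rate $\log n/\sqrt n$ therefore fails.

## 6 Conclusions and Discussion

The estimation theory of [8] rests on two elementary facts: expansion ratios are nonnegative, and their one-step versions are convex in the step size. Nonnegativity gives the uniform rate at every lag, and convexity gives the rate for the edge at lag one. Over several steps the curve can touch one and turn back, so the edge estimate needs a crossing condition. We have not considered the Gaussian approximations in §3.2 of [8], on which the estimation theorems do not depend.

## A Related Literature

The estimators, the statements reproved here, and the plan of passing from random functions to the curve and then to its crossing point are due to [8]. Li et al. [10] prove moment contraction for an explicit range of step sizes, under weaker moment conditions than ours. The first half of Proposition 4.2 is an easy variant of their result. Mulayoff and Michaeli [12] find the exact mean-square threshold for linearized SGD.

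The shortest earlier route to Theorem 3.3 known to us is to discretize and quote Nemirovski's inequality for the maximum norm. This also gives $\sqrt{n\log n}$, but leaves the probabilistic work to the quoted result. Dümbgen et al. [6] present three proofs of that inequality: by smoothness of $\ell_r$ norms, by symmetrization with Hoeffding's inequality, and by truncation with Bernstein's inequality. Finer bounds appear in [1, 3]. In §C.1, the subtraction from the envelope in (3) takes the place of these tools.

The other ingredients are classical. The lower-tail estimate for nonnegative variables is in Maurer [11], and the passage from exponential moments to an expected maximum is in [2, §2.5]. Enclosing a function between its infimum and supremum on a cell is the bracketing method [13, §19.2]. Moderate variables are those with an "algebraic tail" in [5]. Our use of a chord resembles the convexity arguments of [9]. Subtracting a variable from a constant upper bound is also standard. We know of no source that uses the random envelope for this purpose, though so simple a device may be folklore.

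## B Detailed Assumptions

We check that the hypotheses of [8] imply ours with $U=\mathcal D$. Write $J^\gamma(x)=I-\gamma H_1(x)$.

**Region.** There is nothing to check at lag one. At higher lags, we read the confinement in Assumption 3.1 of [8] as $F_i^\gamma(\mathcal D)\subset\mathcal D$ for $\gamma\in\Gamma$. The conditioning argument invoked there for general $\ell$ uses this reading, and Example 5.2 shows that Theorem 3.6 of [8] is false if only the starting point is confined. Since $F_i^\gamma=(1-\gamma/b)\,\mathrm{id}+(\gamma/b)F_i^b$, the inclusion extends to all $\gamma\in[0,b]$.

**Moments.** Assumption 3.3 of [8] says that $V=\sup_{x\in\mathcal D,\gamma\in\Gamma}|J^\gamma(x)|$ has a finite moment of order $2p$. Take $M_1=(1+V)/a$.

**Continuity.** The Lipschitz assumption of [8] appears in two forms. In the proof of Theorem 3.6 there, it is used to mean that $(x,\gamma,u)\mapsto J^\gamma(x)u$ has a Lipschitz constant with finite $p$-th moment. Fixing $\gamma=a$ gives our condition with $\alpha=1$.

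As printed in Assumption B.1 there, it gives instead
$$\big||J^\gamma(x)u|^p-|J^\gamma(y)u|^p\big|\le K_0|x-y|^\beta\qquad(|u|=1,\ \gamma\in\Gamma),$$
with $\mathbb EK_0<\infty$ and $\beta=p$. The exponent $\beta=1$ may have been intended, so we allow any $\beta\in(0,p]$. Since $|s-t|^p\le|s^p-t^p|$ for $s,t\ge0$, the function $|J^\gamma(\cdot)u|^2$ is $(\beta/p)$-Hölder with constant $2VK_0^{1/p}$. Now
$$b^2|J^a(x)u|^2-a^2|J^b(x)u|^2=b^2-a^2-2ab(b-a)\,u^\top H_1(x)u.$$
As $H_1(x)-H_1(y)$ is symmetric, its norm is $\sup_{|u|=1}|u^\top(H_1(x)-H_1(y))u|$. So $H_1$ is $(\beta/p)$-Hölder with a moderate constant.

## C Proofs of §3

The suprema and infima below are of continuous random functions over subsets of Euclidean space, so they are measurable.

### C.1 Proof of Theorem 3.3

We bracket $f_i$ on small cells and express deviations in both directions as lower deviations of nonnegative variables.

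*Proof.* Put $W_i=\sup_Tf_i$ and $\sigma^2=\mathbb EW_1^2$. For an i.i.d. sequence $Y=(Y_i)$, write $S(Y)=\sum_{i=1}^n(Y_i-\mathbb EY_i)$.

Choose $s\in(0,1)$ with $\mathbb ER^{2s}<\infty$, and let $\delta=n^{-1/(\alpha s)}$. Split $T$ into $N\lesssim\delta^{-q}$ nonempty cells of diameter at most $\delta$. For a cell $B$, let $\underline f_i^B=\inf_Bf_i$ and $\overline f_i^B=\sup_Bf_i$. By the Cauchy–Schwarz inequality, $C:=\mathbb E[W_1^{1-s}R^s]$ is finite, and
$$\mathbb E\big[\overline f_1^B-\underline f_1^B\big]\le\mathbb E\min\{W_1,R\delta^\alpha\}\le C\delta^{\alpha s}=C/n.\tag{2}$$
Hence, for $t\in B$,
$$-S(f(t))\le C-S(\underline f^B),\qquad S(f(t))\le C+S(\overline f^B)=C+S(W)-S(W-\overline f^B).\tag{3}$$

Let $Y$ range over the $2N$ sequences $\underline f^B$ and $W-\overline f^B$. Each satisfies $0\le Y_i\le W_i$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, for every $\lambda>0$ we have
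$$\mathbb Ee^{-\lambda S(Y)}\le\Big[e^{\lambda\mathbb EY_1}\big(1-\lambda\mathbb EY_1+\lambda^2\sigma^2/2\big)\Big]^n\le e^{n\lambda^2\sigma^2/2}.$$
By Jensen's inequality,
$$\mathbb E\max_Y\big(-S(Y)\big)\le\frac1\lambda\log\sum_Y\mathbb Ee^{-\lambda S(Y)}\le\frac{\log(2N)}\lambda+\frac{n\lambda\sigma^2}2.$$
Optimize over $\lambda$, and use (3) together with $\mathbb E|S(W)|\le\sigma\sqrt n$. This gives
$$\mathbb E\sup_{t\in T}|S(f(t))|\le C+\sigma\sqrt n+\sigma\sqrt{2n\log(2N)}.$$
Finally, $\log(2N)\lesssim\log(2n)$. ∎

### C.2 Proof of Theorem 3.4

We treat the direction of $x-y$ as a separate parameter, which removes the singularity of the difference quotient. Theorem 3.3 asks only for a moderate Hölder constant, so we need not track its moments through the composition.

*Proof.* Let $T=[0,b]\times\mathcal D^2\times\{u:|u|=1\}$. For $t=(\gamma,x_0,y_0,u)\in T$, define $x_k=F_k^\gamma(x_{k-1})$, $y_k=F_k^\gamma(y_{k-1})$, and
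$$A_k(t)=I-\gamma\int_0^1H_k\big(rx_{k-1}+(1-r)y_{k-1}\big)\,dr,\qquad f_1(t)=|A_\ell(t)\cdots A_1(t)u|^p.$$
Define $f_i$ in the same way from $\xi_i,\dots,\xi_{i+\ell-1}$. Since $x_k-y_k=A_k(t)(x_{k-1}-y_{k-1})$,
$$Q_i(\gamma,x,y)=f_i\Big(\gamma,x,y,\frac{x-y}{|x-y|}\Big).\tag{4}$$

*Envelope.* The Hessians are evaluated in $U$, so $|A_k|\le1+bM_k$. Thus $f_1\le\prod_{k=1}^\ell(1+bM_k)^p$, which is square integrable by independence.

*Hölder constant.* Fix $z\in\mathcal D$, regard $x_k$ as a function of $t$, and let $G_k=\sup_T|\nabla g(x_{k-1},\xi_k)|$. The map $\nabla g(\cdot,\xi_k)$ is $M_k$-Lipschitz on $U$. So for $1\le k<\ell$,
$$\begin{aligned}
G_k&\le|\nabla g(z,\xi_k)|+M_k\sup_T|x_{k-1}-z|,\\
\sup_T|x_k-z|&\le\sup_T|x_{k-1}-z|+bG_k,\\
\operatorname{Lip}(x_k)&\le(1+bM_k)\operatorname{Lip}(x_{k-1})+G_k.
\end{aligned}$$
By induction, all these quantities are moderate. By symmetry $\operatorname{Lip}(y_k)=\operatorname{Lip}(x_k)$, so for $1\le k\le\ell$,
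$$|A_k(t)-A_k(t')|\le M_k|t-t'|+bK_k\operatorname{Lip}(x_{k-1})^\alpha|t-t'|^\alpha.$$
As $T$ is bounded, each factor of $A_\ell\cdots A_1u$ has a moderate supremum and a moderate $\alpha$-Hölder constant. Changing one factor at a time shows the same for the product. It then holds for $f_1$, because $\big||v|^p-|w|^p\big|\le p\max\{|v|,|w|\}^{p-1}|v-w|$.

*Conclusion.* Within each residue class of $i$ modulo $\ell$, the $f_i$ are i.i.d. Applying Theorem 3.3 to each class and using (4), we get
$$\mathbb E\Delta_n\le\frac1n\,\mathbb E\sup_{t\in T}\Big|\sum_{i=1}^n\big(f_i(t)-\mathbb Ef_i(t)\big)\Big|\lesssim\sqrt{\frac{\log(2n)}n}.$$
The functions $f_i$ are continuous on the compact set $T$, and so is $\mathbb Ef_1$ by dominated convergence. They are therefore uniformly continuous, and (4) shows that $\widehat L_n$ and $L$ are continuous. ∎

## D Proofs of §4

### D.1 Proof of Proposition 4.2

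*Proof.* For $x\ne y$, put
$$u=\frac{x-y}{|x-y|},\qquad v=\frac{\nabla g(x,\xi_1)-\nabla g(y,\xi_1)}{|x-y|}.$$
One step multiplies $|x-y|$ by $|u-\gamma v|$, and $\langle u,\mathbb Ev\rangle\ge\mu$. For $\gamma\ge1/\mu$, Jensen's inequality gives
$$\mathbb E|u-\gamma v|^p\ge|u-\gamma\mathbb Ev|^p\ge(\mu\gamma-1)^p.$$
If $x,y\in U$, then $|v|\le M_1$. The second derivative of $\gamma\mapsto|u-\gamma v|^{2p}$ on $[0,b]$ is then at most $4p^2(1+bM_1)^{2p-2}M_1^2$, which is integrable. Hence, with $C'$ independent of $x$ and $y$,
$$\big(\mathbb E|u-\gamma v|^p\big)^2\le\mathbb E|u-\gamma v|^{2p}\le1-2p\mu\gamma+C'\gamma^2.$$
The right side is below one for small $\gamma>0$. Apply these two bounds at each of the $\ell$ steps, conditionally on the preceding steps. ∎

### D.2 Proof of Theorem 4.3

At the estimated edge, $L$ is within $\Delta_n$ of one. A lower bound on the slopes of chords turns this into a bound on the step size.

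*Proof.* By continuity, $a<\gamma_\ell<b$ and $L(\gamma_\ell)=1$, while $L<1$ on $[a,\gamma_\ell)$. Take any $b'\in(\gamma_\ell,b]$ with $L(b')>1$. By Theorem 3.4 and Markov's inequality, the event
$$E_n=\big\{\Delta_n<\min\{1-L(a),\,L(b')-1\}\big\}$$
has probability tending to one. On $E_n$ we have $\widehat L_n(a)<1<\widehat L_n(b')$, so $\widehat\gamma_{\ell,n}\in(a,b')$ and $\widehat L_n(\widehat\gamma_{\ell,n})=1$. Taking $b'=b$ proves the first assertion.

Let $\rho(\gamma)=(L(\gamma)-1)/(\gamma-\gamma_\ell)$. We claim that $b'$ can be chosen so that $\rho\ge c$ on $[a,b']\setminus\{\gamma_\ell\}$ for some $c>0$.

If $\ell=1$, then in the notation of §D.1, $L(\gamma)=\sup_{x\ne y\in\mathcal D}\mathbb E|u-\gamma v|^p$ is convex. So $\rho$ is nondecreasing, and we take $b'=b$ and $c=\rho(a)>0$.

Under (1), $\rho$ has a positive lower bound on a punctured neighbourhood of $\gamma_\ell$. Choose $b'>\gamma_\ell$ in that neighbourhood; then $L(b')>1$. On the remaining compact part of $[a,\gamma_\ell)$, $\rho$ is continuous and positive, which proves the claim.

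In either case, on $E_n$,
$$c\,|\widehat\gamma_{\ell,n}-\gamma_\ell|\le|L(\widehat\gamma_{\ell,n})-1|=|L(\widehat\gamma_{\ell,n})-\widehat L_n(\widehat\gamma_{\ell,n})|\le\Delta_n.$$
Theorem 3.4 gives $\Delta_n=O_{\mathbb P}(\sqrt{\log n/n})$, which proves the rate. ∎
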